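\documentclass[12pt, letterpaper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}

\title{An Asymptotically Sharp Bound on MLDR Codes Over $\Z_{p^t}$ for Polynomially Large Primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Phi(n,K,p^t)$ be the largest minimum Lee distance of a linear code of length $n$ and rank $K$ over $\Z_{p^t}$. Let $\delta_n$ be the optimal lattice packing density of the $n$-dimensional cross-polytope. Suppose $3\le K\le n-3$, and put $\rho=\min\{K,n-K\}/n$. For an absolute constant $c>0$, and every prime with $p^{c\rho}>n^3$, we prove that $\Phi(n,K,p^t)$ equals $(n!\,\delta_n)^{1/n}p^{t-K/n}$ with relative error at most $n^3p^{-c\rho}$. At any fixed rate in $(0,1)$, the coding problem is therefore asymptotically equivalent to the lattice packing problem once $p$ exceeds a fixed power of $n$. This follows from a general approximation theorem for the same ranks. Every lattice whose successive minima have polynomially bounded ratios is, up to scaling and a linear map close to the identity, the Construction~A lattice of an $[n,K]_p$ code, provided $p^\rho$ is polynomially large in $n$. Polynomial growth is necessary for the approximation theorem.
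\end{abstract}

\section{Introduction}

Phase modulation arranges the symbols of an alphabet in a cycle, and the metric of Lee \cite{Lee} measures errors along that cycle. In the Hamming metric over a large field, the Singleton bound and the Reed--Solomon codes together give the best minimum distance for every length and dimension. Much work has gone into finding the corresponding bound for the Lee metric \cite{WG,CW,AH,ByW,BaW}. Alderson \cite{Ald} posed the problem in terms of $\Phi(n,K,p^t)$, the largest minimum Lee distance of a linear code of length $n$ and rank $K$ over $\Z_{p^t}$. He sharpened the earlier Singleton-like bounds, and asked whether his bounds are tight and when $\Phi$ is strictly monotone.

Here we identify the bound that is tight for large primes. Construction~A \cite{LS} turns a Lee code into a lattice packing of cross-polytopes, and for large $p$ it gives the standard inequality
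\begin{equation}\label{eqn: intro}
\Phi(n,K,p^t)\le (n!\,\delta_n)^{1/n}\,p^{t-K/n},
\end{equation}
where $\delta_n$ is the best density of such a packing. We prove the converse. For $3\le K\le n-3$ and $\rho=\min\{K,n-K\}/n$, the bound (\ref{eqn: intro}) is attained up to a relative error $n^3p^{-c\rho}$ whenever this quantity is less than $1$ (Theorem \ref{thm: main}). At a fixed rate in $(0,1)$, primes of polynomial size suffice. As a consequence, $\Phi$ is strictly monotone in $n$ and in $K$ when $3\le K\le n-4$ and $p^\rho$ exceeds a fixed power of $n$. We do not evaluate $\delta_n$; the point is that it is the only unknown, whatever the rank and the prime.

The densest lattices are not known, so we show that \emph{every} lattice with comparable successive minima is close to one that comes from a code with the given parameters (Theorem \ref{thm: approx}). The closest earlier results are of three kinds. Averaging over codes recovers the Minkowski--Hlawka bound \cite{Rush89,Loe}, but says nothing about lattices that may be much better than average. Equidistribution of Hecke points \cite{COU,GM} reaches every lattice, but with $n$ fixed and $p\to\infty$. Paz and Schnorr \cite{PS} approximate any lattice by a sublattice of $\Z^n$ with cyclic quotient, whose order is exponentially large and is not prescribed.

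A step in our proof is that such lattices have bases with polynomial condition number (Theorem \ref{thm: basis}). Bases of this kind were studied by H{\aa}stad and Lagarias \cite{HL}, and the best earlier bound known to us is the $n^{O(\log n)}$ of Seysen \cite{Sey}.

\section{Preliminaries}

Throughout, $p$ is prime, and all implied constants are absolute.

\subsection{Lee Distance and Rank}

A linear code $\C$ of length $n$ over $\Z_q$, $q=p^t$, is a submodule of $\Z_q^n$. Its rank is the least size of a generating set. The Lee weight of a word is the least $\ell_1$ norm of an integer vector reducing to it, and $d_L(\C)$ is the least Lee weight of a nonzero codeword. Codes of rank $K$ with $d_L(\C)=\Phi(n,K,q)$ are called MLDR (Maximum Lee Distance with respect to Rank). An $[n,K]_p$ code is a $K$-dimensional subspace of $\Z_p^n$.

\begin{lemma}\label{lem: socle}
$\Phi(n,K,p^t)=p^{t-1}\Phi(n,K,p)$.
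\end{lemma}
\begin{proof}
Multiplication by $p^{t-1}$ embeds $\Z_p^n$ in $\Z_{p^t}^n$, preserves rank, and multiplies Lee weights by $p^{t-1}$. Conversely, as in \cite{Ald}, the socle of a code of rank $K$ is the image of an $[n,K]_p$ code.
\end{proof}

\subsection{Lattices}

We write $|x|$ for the Euclidean norm and $\|M\|$ for the operator norm. For an invertible linear map, put
\[
\kappa(M)=\max\{\|M\|,\|M^{-1}\|\}.
\]
Each lattice is regarded as lying in its own span, and direct sums are orthogonal. The dual of $\Lambda$ is $\Lambda^*$, and $\lambda_1\le\lambda_2\le\cdots$ are the successive minima. We use the following standard facts; see \cite{Cas}, and \cite{Ban} for part (b).

\begin{lemma}\label{lem: standard}
Let $\Lambda$ be a lattice of dimension $m$.
\begin{itemize}
\item[(a)] $\det\Lambda\le\lambda_1\cdots\lambda_m\le m^{m/2}\det\Lambda$.
\item[(b)] $1\le\lambda_i(\Lambda)\lambda_{m+1-i}(\Lambda^*)\le m$.
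\item[(c)] The covering radius of $\Lambda$ is at most $\sqrt m\,\lambda_m/2$, and $\Lambda$ has a basis of vectors of length at most $\sqrt m\,\lambda_m$.
\item[(d)] If $y_1,\dots,y_j\in\Lambda^*$ are independent, then the vectors of $\Lambda$ orthogonal to them form a lattice of dimension $m-j$ and determinant at most $|y_1|\cdots|y_j|\det\Lambda$.
\end{itemize}
\end{lemma}

We call $\Lambda$ \emph{$H$-balanced} if $1/H\le\lambda_1\le\lambda_m\le H$. Its dual is then $mH$-balanced.

For an $[n,K]_p$ code $\C$, let $L(\C)\subseteq\Z^n$ consist of the vectors that reduce to codewords. This lattice has determinant $p^{n-K}$, and we set
\[
\widehat L(\C)=p^{-(n-K)/n}L(\C).
\]
Then $\det\widehat L(\C)=1$ and $\widehat L(\C)^*=\widehat L(\C^\perp)$.

Let $\gamma_n$ be the maximum, over lattices of determinant $1$ in $\R^n$, of the least $\ell_1$ norm of a nonzero vector. A cross-polytope of $\ell_1$ diameter $d$ has volume $d^n/n!$, so
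\[
\gamma_n=(n!\,\delta_n)^{1/n},\qquad 1\le\gamma_n\le n .
\]

\subsection{Some Established Bounds on $\Phi(n,K,p^t)$}

When $p$ exceeds the length, the relevant bound of Alderson is the following.

\begin{theorem}[\cite{Ald}]\label{thm: Alderson}
If $3\le K+1\le n\le p+1$, then
\[
\Phi(n,K,p^t)\le p^{t-1}\left\lfloor\frac{p^2-1}{4p}(n-K+1)+1\right\rfloor .
\]
\end{theorem}

The next bound expresses the familiar passage from Lee codes to packings (see, for example, \cite{Rush89,Kov}).

\begin{lemma}\label{lem: upper}
If $p^{K/n}>\gamma_n$, then $\Phi(n,K,p^t)\le\gamma_n\,p^{t-K/n}$.
\end{lemma}
\begin{proof}
For an $[n,K]_p$ code $\C$, the least nonzero $\ell_1$ norm in $L(\C)$ is $\min\{d_L(\C),p\}$. This is at most $\gamma_np^{1-K/n}$, which is less than $p$. Now apply Lemma \ref{lem: socle}.
\end{proof}

For fixed $1\le K<n$, the lattices $\widehat L(\C)$ become equidistributed as $p\to\infty$ \cite{COU}. Lemma \ref{lem: upper} is therefore asymptotically sharp at each fixed length. We shall not use this fact.

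\section{New Bounds}

The plan is to glue two random codes, each of about half the required length. We first construct well-conditioned bases. We use them to show that any balanced lattice is close to an extension of one prescribed lattice by another. Finally, we show that every extension of the two code lattices is close to the lattice of a code.

\subsection{Well-Conditioned Bases}

Fix $n\ge2$. In this subsection $\Lambda\sim\Lambda'$ means that $\phi\Lambda=\Lambda'$ for a linear bijection with $\kappa(\phi)\le n^{O(1)}$. We may compose a bounded number of such relations. We may also take the direct sum of any number of them that share a bound, since $\kappa(\phi\oplus\psi)=\max\{\kappa(\phi),\kappa(\psi)\}$.

Call an $m$-dimensional lattice \emph{round} if $1\le\lambda_1\le\lambda_m\le\sqrt m$. The zero lattice is counted as round.

\begin{lemma}\label{lem: round}
If $\Lambda$ is $H$-balanced, then $\phi\Lambda$ is round for some $\phi$ with $\kappa(\phi)\le H$.
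\end{lemma}
\begin{proof}
Take independent $v_i\in\Lambda$ with $|v_i|=\lambda_i$. Let $e_1,\dots,e_m$ be their Gram--Schmidt orthonormalization, and put $\phi e_i=e_i/\lambda_i$. If $0\ne v\in\Lambda$ and $j$ is the largest index with $\langle v,e_j\rangle\ne0$, then $|v|\ge\lambda_j$, so $|\phi v|\ge1$. The Gram--Schmidt lengths of the $\phi v_i$ are at most $1$. Subtracting integer multiples of earlier vectors from later ones therefore gives $m$ independent vectors of length at most $\sqrt m$.
\end{proof}

\begin{lemma}\label{lem: complement}
If $\Lambda$ is round of dimension $m\le n$, then $\Lambda\oplus\Lambda^\circ\sim\Z^{3m}$ for some lattice $\Lambda^\circ$.
\end{lemma}
\begin{proof}
Identify the span of $\Lambda$ with $\R^m$. Choose $v_i\in\Lambda$ within $m/2$ of $n^2e_i$, and let $V$ have columns $v_i$. Then $\|V-n^2I\|\le n^2/2$. By Lemma \ref{lem: standard}(a), the group $\Lambda/V\Z^m$ has order at most $b^m$, where $b=2n^3$.

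Write this group as a product of at most $m$ cyclic groups, with generators $g_i$ and orders $N_i$. There are at most $\sum_i(1+\log_bN_i)\le2m$ elements $b^jg_i$ with $1\le b^j<N_i$. Take representatives for them in $V[0,1)^m$, and add zero vectors to obtain a list $w_1,\dots,w_{2m}$. Every element of $\Lambda$ is congruent modulo $V\Z^m$ to some $\sum d_iw_i$ with integers $0\le d_i<b$.

Let $F:\R^{3m}\to\R^m$ have the $v_i$ and the $w_i$ as columns. Then $F\Z^{3m}=\Lambda$. Put $\Lambda^\circ=\Z^{3m}\cap\ker F$. For each $l$, the expansion $2mb\,w_l\equiv\sum_id_{li}w_i$ gives a vector of $\Lambda^\circ$ of length $n^{O(1)}$. These $2m$ vectors are independent, because $2mbI-(d_{li})$ is strictly diagonally dominant. It follows that the lattice $\operatorname{Hom}(\Lambda,\Lambda^\circ)=\Lambda^\circ\otimes\Lambda^*$ has a full set of independent vectors of Frobenius norm $n^{O(1)}$, and so has covering radius $n^{O(1)}$.

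Choose a linear map $S$ with $FS=I$ and $S\Lambda\subseteq\Z^{3m}$. It differs from $x\mapsto(V^{-1}x,0)$ by a map into $\ker F$. After subtracting an element of $\operatorname{Hom}(\Lambda,\Lambda^\circ)$, we may thus assume $\|S\|\le n^{O(1)}$. The required bijection is $(x,y)\mapsto Sx+y$, with inverse $z\mapsto(Fz,z-SFz)$.
\end{proof}

To split off a copy of $\Z^k$, we need an arithmetic lemma.

\begin{lemma}\label{lem: pairing}
Let $G$ be an $h\times h$ integer matrix of rank at least $2$. Suppose its entries have greatest common divisor $1$ and absolute value at most $D$, where $D\ge h$. Then $u^TGv=1$ for some integer vectors $u,v$ of length $D^{O(1)}$.
\end{lemma}
\begin{proof}
Let $e>0$ be the absolute value of a nonzero $2\times2$ minor, and let $G'$ consist of its two rows in $G$. By the Chinese remainder theorem there is an integer vector $v_0\in[0,e)^h$ with $Gv_0\ne0$ modulo each prime dividing $e$. Choose $(a,b)\equiv G'v_0\pmod{e^2}$, with $0<a\le e^2$ and $0\le b<e^4$, such that $b\equiv1$ modulo each prime that divides $a$ but not $e$. Using the adjugate of the minor, we find $v\equiv v_0\pmod e$ of length $D^{O(1)}$ with $G'v=(a,b)$.

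No prime divides all entries of $Gv$, so $u^TGv=1$ has an integer solution. We may reduce modulo $a$ every coordinate of $u$ other than the one multiplying $a$. The equation then determines that coordinate and bounds it by $D^{O(1)}$.
\end{proof}

\begin{lemma}\label{lem: summand}
If $\Lambda$ is round of dimension $m\le n$, then $\Lambda\sim\Z^{m-m'}\oplus\Lambda'$ for a round lattice $\Lambda'$ of dimension $m'\le m/10$.
\end{lemma}
\begin{proof}
If $m<6$, then $\Lambda\sim\Z^m$ by Lemma \ref{lem: standard}(a),(c). Assume $m\ge6$. For a constant $\theta\le1/12$ and a bound $M=m^{O(1)}$, both chosen below, we construct $x_1,\dots,x_k\in\Lambda$ and $y_1,\dots,y_k\in\Lambda^*$, where $k=\lceil\theta m\rceil$. They will have length at most $M$, with $\langle x_i,y_i\rangle=1$ and $\langle x_i,y_l\rangle=0$ for $i\ne l$.

Suppose $j<\theta m$ pairs have been found, and let $\Lambda_j$ consist of the vectors of $\Lambda$ orthogonal to $y_1,\dots,y_j$. Both $\Lambda$ and $\Lambda^*$ are $m$-balanced. Hence $\det\Lambda_j\le m^mM^j$ and $\lambda_1(\Lambda_j)\ge1/m$. Put $h=\lceil2m/3\rceil$. Lemma \ref{lem: standard}(a) gives
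\[
\lambda_h(\Lambda_j)^{m-j-h+1}\le m^{5m/2}M^{\theta m}.
\]
The exponent on the left is at least $m/4$, so $\lambda_h(\Lambda_j)\le m^{10}M^{4\theta}$. Intersect $\Lambda$ with the span of $h$ independent vectors of $\Lambda_j$ of at most this length. We obtain a primitive sublattice $X$ of $\Lambda$, contained in $\Lambda_j$, with a basis of length at most $m^{11}M^{4\theta}$. In the same way we obtain a primitive $h$-dimensional sublattice $Y$ of $\Lambda^*$ orthogonal to $x_1,\dots,x_j$.

Let $G$ be the matrix of inner products of the two bases. Its entries are integers bounded by $D=m^{22}M^{8\theta}$. Modulo any prime, $X$ and $Y$ give $h$-dimensional subspaces of two dual $m$-dimensional spaces. Thus $G$ has rank at least $2h-m\ge2$ modulo every prime. Lemma \ref{lem: pairing} supplies $x_{j+1}\in X$ and $y_{j+1}\in Y$ with inner product $1$ and length at most $D^{c_0}$, for an absolute $c_0\ge1$. Taking $\theta=1/(16c_0)$ and $M=m^{44c_0}$ makes $D^{c_0}=M$, which completes the induction.

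The map
\[
v\longmapsto\Bigl((\langle v,y_i\rangle)_{i\le k},\ v-\sum_{i\le k}\langle v,y_i\rangle x_i\Bigr)
\]
now shows that $\Lambda\sim\Z^k\oplus\Lambda_k$. In particular $\Lambda_k$ is $n^{O(1)}$-balanced, and Lemma \ref{lem: round} lets us replace it by a round lattice. Its dimension is at most $(1-\theta)m$, so a bounded number of repetitions finishes the proof.
\end{proof}

Iterating Lemma \ref{lem: summand} until nothing remains would cost a factor $n^{O(\log n)}$. We avoid this by performing all the iterations side by side. The rearrangement is a finite form of the Eilenberg swindle; a related device is used for matrix factorizations in \cite{DV}.

\begin{theorem}\label{thm: basis}
Every $H$-balanced lattice in $\R^n$, $n\ge2$, has a basis matrix $B$ with $\kappa(B)\le Hn^{O(1)}$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem: round}, it suffices to show that a round lattice $\Lambda_0$ satisfies $\Lambda_0\sim\Z^n$. Lemma \ref{lem: summand} gives round lattices $\Lambda_j$ of dimension $m_j\le n/10^j$ with $\Lambda_j\sim\Z^{m_j-m_{j+1}}\oplus\Lambda_{j+1}$. Let $\Lambda_j^\circ$ be as in Lemma \ref{lem: complement}. All these relations hold with one bound $n^{O(1)}$, and $3\sum_{j\ge2}m_j\le n-m_1$. For suitable nonnegative integers $a,b$ we therefore have
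\begin{align*}
\Lambda_0\sim\Z^{n-m_1}\oplus\Lambda_1
&\sim\Z^a\oplus\Lambda_1\oplus\bigoplus_{j\ge2}(\Lambda_j^\circ\oplus\Lambda_j)
=\Z^a\oplus\bigoplus_{j\ge1}(\Lambda_j\oplus\Lambda_{j+1}^\circ)\\
&\sim\Z^b\oplus\bigoplus_{j\ge1}(\Lambda_{j+1}\oplus\Lambda_{j+1}^\circ)\sim\Z^n .
\end{align*}
Only four relations have been composed.
\end{proof}

\subsection{Extensions With Prescribed Factors}

From now on $n\ge6$, $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. With respect to $\R^n=\R^{n_1}\oplus\R^{n_2}$, write
\[
u^+(A)=\begin{pmatrix}I&A\\0&I\end{pmatrix},\qquad
u^-(X)=\begin{pmatrix}I&0\\X&I\end{pmatrix},\qquad
\Gamma_A=u^+(A)\Z^n .
\]
The lattice $\Gamma_A$ depends only on $A$ modulo integer matrices. We say that $\Lambda$ has \emph{form} $(X,P,Q)$, with \emph{tail} $\Gamma_A$, if
\[
\Lambda=u^-(X)(P\oplus Q)\Gamma_A .
\]
Changing the sign of a column of $Q$ gives another form of $\Lambda$. If the tail has form $(X',P',Q')$, then $\Lambda$ also has the \emph{refined} form
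\begin{equation}\label{eqn: refine}
(X+QX'P^{-1},\ PP',\ QQ').
\end{equation}
A basis matrix $B$ whose upper left $n_1\times n_1$ block $P$ is invertible gives a form by block elimination. Here $X=B_{21}P^{-1}$, $Q=B_{22}-XB_{12}$ and $Q^{-1}=(B^{-1})_{22}$, so
\begin{equation}\label{eqn: elimination}
\|X\|,\ \kappa(Q)\le(2\kappa(B)\kappa(P))^{O(1)}.
\end{equation}

Our goal is to prescribe $P$ and $Q$ almost exactly while keeping $X$ small. For fixed $n$ this is a consequence of the equidistribution of expanding horospheres (see \cite{KM}), but we need bounds polynomial in $n$. We begin by prescribing $P$ and $Q$ roughly.

\begin{lemma}\label{lem: rough}
There is a constant $c_1$ with the following property. Let $N\ge n$, and let $\Lambda\subset\R^n$ be $N$-balanced of determinant $1$. Suppose $\det(P_*\oplus Q_*)=1$ and $\|P_*^{-1}\|,\|Q_*\|\le N^{-c_1}$. Then $\Lambda$ has a form $(X,P_*P,Q_*Q)$ with
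\[
\|X\|\le1/N,\qquad \kappa(P),\ \kappa(Q)\le n^{O(1)} .
\]
The last bound does not depend on $N$.
\end{lemma}
\begin{proof}
Put $\eta=1/(2N)$, $\sigma=\eta/(4n)$ and $\beta=1/(1000n)$. Let $Y$ be an $n_2\times n_1$ matrix of independent centered Gaussian entries of variance $\sigma^2$. Markov's inequality for the squared Frobenius norm shows that $\|Y\|\le\eta$ with probability at least $63/64$. Consider
\[
\Lambda'=(P_*\oplus Q_*)^{-1}u^-(Y)\Lambda .
\]
We bound the probability that $\|Y\|\le\eta$ and $\lambda_1(\Lambda')\le\beta$, using only that $\Lambda$ is $N^2$-balanced. In this event some nonzero $v=(v_1,v_2)\in\Lambda$ satisfies
\begin{equation}\label{eqn: short}
|P_*^{-1}v_1|\le\beta,\qquad |Q_*^{-1}(v_2+Yv_1)|\le\beta .
\end{equation}
Then $|v_2|\le\eta|v_1|+N^{-c_1}$. As $|v|\ge N^{-2}$, for large $c_1$ we get
\begin{equation}\label{eqn: cone}
|v_1|\ge\frac1{4N^2},\qquad |v_2|\le2\eta|v_1| .
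\end{equation}
For fixed $v$, the vector $Yv_1$ is Gaussian with covariance $\sigma^2|v_1|^2I$. The second inequality in (\ref{eqn: short}) therefore has probability at most
\begin{equation}\label{eqn: prob}
|\det Q_*|\left(\frac{\beta}{\sigma|v_1|}\right)^{n_2}.
\end{equation}
We sum this over the $v$ satisfying (\ref{eqn: cone}) and the first inequality in (\ref{eqn: short}).

By a packing argument there are $N^{O(n)}$ such vectors with $|v_1|\le4N^4$. Each contributes at most $N^{(O(1)-c_1)n_2}$. Since $n\le3n_2$, their total is below $1/100$ for large $c_1$.

If $|v_1|>4N^4$, then each point $w=(w_1,w_2)$ of the Voronoi cell of $v$ satisfies $|w-v|\le N^3\le\eta|v_1|/2$. Consequently
\[
|w_1|\le2|v_1|,\qquad |w_2|\le5\eta|w_1|,\qquad |P_*^{-1}w_1|\le2\beta .
\]
The cells have volume $1$. So the sum of (\ref{eqn: prob}) over these $v$ is at most the integral of $|\det Q_*|(2\beta/(\sigma|w_1|))^{n_2}$ over the region given by the last two inequalities. Integrating first in $w_2$, and bounding balls by cubes, we obtain at most
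\[
|\det Q_*|\left(\frac{20\beta\eta}{\sigma}\right)^{n_2}|\det P_*|(4\beta)^{n_1}=(80n\beta)^{n_2}(4\beta)^{n_1}<\frac1{100}.
\]

The dual of $\Lambda'$ is $(P_*^T\oplus Q_*^T)u^+(-Y^T)\Lambda^*$, and $\Lambda^*$ is $N^2$-balanced. The same estimate applies to it with the blocks exchanged. We may thus fix $Y$ with $\|Y\|\le\eta$ for which $\Lambda'$ and its dual both have $\lambda_1>\beta$. Then $\Lambda'$ is $1000n^2$-balanced, and Theorem \ref{thm: basis} gives it a basis matrix $B$ with $\kappa(B)\le n^{O(1)}$.

Permute the columns of $B$ so that its upper left block $P$ has the largest possible absolute determinant. By Cramer's rule, the first $n_1$ rows of $B$ are $P\,(I\ A)$ with all $|A_{ij}|\le1$. Hence $P^{-1}$ is the product of $(I\ A)$ and the first $n_1$ columns of $B^{-1}$. By (\ref{eqn: elimination}), $\Lambda'$ has a form $(X',P,Q)$ with $\|X'\|,\kappa(P),\kappa(Q)\le n^{O(1)}$. The lemma follows with $X=-Y+Q_*X'P_*^{-1}$.
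\end{proof}

The next lemma provides two ways to refine a form. The first is a step of a matrix continued fraction.

\begin{lemma}\label{lem: moves}
Let $A$ be a real $n_1\times n_2$ matrix.
\begin{itemize}
\item[(a)] For each real $n_2\times n_2$ matrix $W_0$ there is a $W$ with $\|W-W_0\|\le n$ such that, if $W$ is invertible, $\Gamma_A$ has a form
\[
\left((W^{-1}\ \ 0),\ \begin{pmatrix}W&0\\a&1\end{pmatrix},\ W^{-1}\right),\qquad |a|\le n .
\]
For even $n$ this is to be read as $(W^{-1},W,W^{-1})$.
\item[(b)] Let $W_0$ be a real $n_1\times n_1$ matrix, and let $M\ge\max\{n,\|W_0\|\}$. Then $\Gamma_A$ has a basis matrix $B$ with $\kappa(B)\le M^{O(1)}$ whose upper left block $W$ satisfies $\|W-W_0\|=O(n+\sqrt M)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Change $A$ by an integer matrix so that its first $n_2$ rows form a matrix $W$ entrywise within $1/2$ of $W_0$, and its remaining row $a$ has entries in $[-1/2,1/2]$. Apply block elimination to the basis matrix
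\[
\begin{pmatrix}W&0&-I\\a&1&0\\I&0&0\end{pmatrix},
\]
whose middle row and column are absent when $n$ is even.

(b) Make $A$ entrywise within $1/2$ of the first $n_2$ columns of $W_0$. For even $n$, use the basis in (a). For odd $n$, choose $z\in\Z^{n_1}$ entrywise within $1$ of the last column of $W_0$, with $z_1\ne0$. If $z_1$ has $k$ distinct prime factors, inclusion--exclusion shows that any $4^k+1$ consecutive integers include one coprime to $z_1$. Since $4^k=O(\sqrt{|z_1|})$, we can move $z_2$ by $O(\sqrt M)$ to make it coprime to $z_1$. Take integers $x,y=O(M)$ with $xz_2-yz_1=1$, and let $U'$ have columns $xe_1+ye_2,e_3,\dots,e_{n_1}$. Then $U=(z\ U')$ is unimodular and $\kappa(U)\le M^{O(1)}$. The matrix
\[
B=\begin{pmatrix}A&z&U'\\I&0&0\end{pmatrix}
\]
is a column permutation of $u^+(A)(U\oplus I)$, and has upper left block $(A\ z)$.
\end{proof}

Part (a) changes $P$ and $Q$ together. Commutators allow us to separate the two effects.

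\begin{lemma}\label{lem: commutator}
For each $F\in SL_m(\R)$ there are matrices $V_1,\dots,V_6$ with $\kappa(V_i)\le\kappa(F)$ such that
\[
V_1V_2\cdots V_6=I,\qquad V_1^{-1}V_2^{-1}\cdots V_6^{-1}=F .
\]
\end{lemma}
\begin{proof}
Write $F=US$, with $U$ a rotation and $S$ positive definite. Decompose $U$ into plane rotations. Let $R$ rotate through half the angles, and let $J$ act as a reflection in each plane. Then $U=RJR^{-1}J^{-1}$.

The eigenvalues of $S$ have product $1$. They can be ordered greedily so that all partial products $d_1,\dots,d_m$ lie between $1/\kappa(F)$ and $\kappa(F)$. In the corresponding orthonormal eigenbasis, let $D=\operatorname{diag}(d_i)$ and let $\Pi$ be the cyclic shift $e_i\mapsto e_{i+1}$. Then $S=D\Pi D^{-1}\Pi^{-1}$. Take the $V_i$ to be $R^{-1},J^{-1},JR,D^{-1},\Pi^{-1},\Pi D$.
\end{proof}

\begin{theorem}\label{thm: extension}
There is a constant $c_2$ with the following property. Let $N\ge n\ge6$, and let $\Lambda\subset\R^n$, $\Lambda_1\subset\R^{n_1}$ and $\Lambda_2\subset\R^{n_2}$ be $N$-balanced lattices of determinant $1$. Let $\tau\ge N^{c_2}$ and $\tau'=\tau^{-n_1/n_2}$. Then there are real matrices $A$ and $g$ with
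\[
\Lambda=g\,u^+(A)(\tau\Lambda_1\oplus\tau'\Lambda_2),\qquad \|g-I\|\le1/N .
\]
\end{theorem}
\begin{proof}
By Theorem \ref{thm: basis}, $\Lambda_i$ has a basis matrix $B_i$ with $\kappa(B_i)\le N^{O(1)}$. Put
\[
\xi=N^{a_1},\qquad\omega=N^{a_2},\qquad\nu=N^{a_3},\qquad\alpha=\frac{\tau}{\xi\nu},\qquad\alpha'=\alpha^{-n_1/n_2}.
\]
The constants $a_1,a_2,a_3,c_2$ are chosen in this order, each sufficiently large in terms of the earlier ones. Let $D=\omega^6I_{n_2}\oplus1$ if $n$ is odd, and $D=\omega^6I_{n_2}$ if $n$ is even.

We first fix a form of $\Z^n$, which will remove $D$ at the end. Apply Lemma \ref{lem: rough} to $\Z^n$ with $\omega^7$ in place of $N$, with $P_*=\nu D^{-1}$, and with $Q_*=\nu'I$, where $\nu'=\omega^6\nu^{-n_1/n_2}$. We obtain a form
\begin{equation}\label{eqn: fixed}
(\bar X,\ \nu D^{-1}\bar P,\ \nu'\bar Q),\qquad \|\bar X\|\le\omega^{-7},\qquad\kappa(\bar P),\kappa(\bar Q)\le n^{O(1)} .
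\end{equation}
The same lemma, with $N^2$ in place of $N$, gives $\Lambda$ a form $(X_0,\alpha P_0,\alpha'Q_0)$ with $\|X_0\|\le N^{-2}$ and $\kappa(P_0),\kappa(Q_0)\le n^{O(1)}$. We refine this form eight times, using (\ref{eqn: refine}).

\emph{The first block.} Apply Lemma \ref{lem: moves}(b) to the tail, with $W_0=\xi P_0^{-1}B_1\bar P^{-1}$. The resulting $W$ is invertible, with $\kappa(W)\le\xi^{O(1)}$. By (\ref{eqn: elimination}), the two blocks of the refined form are $\alpha\xi P_1$ and $\alpha'Q_1$, where
\[
\|P_1-B_1\bar P^{-1}\|\le N^{O(1)}\xi^{-1/2},\qquad\kappa(Q_1)\le\xi^{O(1)} .
\]

\emph{The second block.} After changing the sign of a column of $Q_1$ if necessary, some positive multiple $F$ of $Q_1^{-1}B_2\bar Q^{-1}$ has determinant $1$. We have $\kappa(F)\le\xi^{O(1)}$. Take $V_1,\dots,V_6$ from Lemma \ref{lem: commutator}. Apply Lemma \ref{lem: moves}(a) to six successive tails, obtaining matrices $W_j$ with $\|W_j-\omega V_j\|\le n$. The second block is multiplied on the right by $W_1^{-1}\cdots W_6^{-1}$. The first is multiplied by
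\[
\begin{pmatrix}W_1\cdots W_6&0\\a'&1\end{pmatrix},\qquad|a'|\le\xi^{O(1)}\omega^5,
\]
with the last row and column omitted for even $n$. The blocks thus become
\[
\alpha\xi P_1(I+E_1)D\qquad\text{and}\qquad\alpha'\omega^{-6}Q_1F(I+E_2),
\]
where $\|E_1\|,\|E_2\|\le\xi^{O(1)}/\omega$.

\emph{Removing $D$.} Let $\Gamma_A$ be the current tail, with $\|A\|\le n$. Substitute (\ref{eqn: fixed}) for $\Z^n$ in $\Gamma_A=u^+(A)\Z^n$, and apply block elimination to $u^+(A)u^-(\bar X)$. This gives $\Gamma_A$ the form
\[
\bigl(\bar X(I+A\bar X)^{-1},\ \ \nu(I+A\bar X)D^{-1}\bar P,\ \ \nu'(I+\bar XA)^{-1}\bar Q\bigr).
\]
Refining once more, we arrive at a form $(X,P,Q)$ of $\Lambda$ with
\begin{align*}
P&=\tau\,P_1(I+E_1)(I+DA\bar XD^{-1})\bar P,\\
Q&=\tau''B_2\bar Q^{-1}(I+E_2)(I+\bar XA)^{-1}\bar Q,
\end{align*}
for some scalar $\tau''>0$. Here $\|DA\bar XD^{-1}\|\le n/\omega$. By the choice of $a_1$ and $a_2$, we have $P=\tau g_1B_1$ and $Q=\tau''g_2B_2$ with $\|g_i-I\|\le N^{-4}$. Since $|\det P\det Q|=1$ and $n\le3n_2$, it follows that $|\tau''/\tau'-1|\le4N^{-4}$.

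By (\ref{eqn: refine}), each of the eight refinements changes $X$ by at most $(\alpha'/\alpha)\nu^{O(1)}$. So $\|X\|\le2N^{-2}$ when $c_2$ is large. The matrix $g=u^-(X)\bigl(g_1\oplus(\tau''/\tau')g_2\bigr)$ then satisfies $\|g-I\|\le1/N$, and $g^{-1}\Lambda=(\tau B_1\oplus\tau'B_2)\Gamma_{A'}$ for some $A'$. This is a lattice of the required kind, because block diagonal matrices normalize the group of matrices $u^+(A)$.
\end{proof}

\subsection{Linear Codes Over $\Z_p$, $p$ Prime}

We now choose the two codes to be glued. Let $3\le r\le n/2$, and put $r_2=\lfloor r/3\rfloor$, $r_1=r-r_2$ and $K_i=n_i-r_i$. Since $r\le n_1\le4n/7$, we have $0<r_i<n_i$ and
\begin{equation}\label{eqn: split}
r_2\ge\frac r5,\qquad K_1\ge\frac{n_1}5\ge\frac r5,\qquad\frac{r_1}{n_1}-\frac rn\ge\frac r{6n}.
\end{equation}

\begin{lemma}\label{lem: codes}
There is a constant $c_3$ such that, if $h\ge n$ and $p^{r/n}\ge h^{c_3}$, then there are $[n_i,K_i]_p$ codes $\C_i$, $i=1,2$, with the following properties.
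\begin{itemize}
\item[(a)] Both $\widehat L(\C_1)$ and $\widehat L(\C_2)$ are $100n$-balanced.
\item[(b)] No nonzero integer matrix $T$ with entries in $[-h,h]$ satisfies $T\C_1\subseteq\C_2$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose the codes uniformly and independently. Consider a uniform code $\C$ of length $k$ and codimension $e$, and put $s=p^{e/k}$. At most $(3s/100)^k$ nonzero integer vectors have length at most $s/100$. Each is nonzero modulo $p$, so lies in $L(\C)$ with probability at most $s^{-k}$. Thus $\lambda_1(\widehat L(\C))>1/100$ except with probability $0.03$. Applying this to $\C_1,\C_2$ and their duals, and using Lemma \ref{lem: standard}(b), we see that (a) fails with probability at most $0.12$.

For (b), note that $p>2h$. Let $T$ have rank $j\ge1$ modulo $p$. It is determined by the position of a nonsingular $j\times j$ minor and the entries in the rows and columns of that minor. Hence there are at most $2^n(3h)^{jn}$ such matrices.

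Fix $T$, and put $d=\lfloor j/10\rfloor$. By (\ref{eqn: split}), $d\le K_1/2$. Generate $\C_1$ by $K_1$ independent uniform vectors, conditioned on their linear independence, an event of probability at least $1/2$. Before conditioning, their images under $T$ are independent and uniform in a $j$-dimensional space. If $\dim T\C_1\le d$, then some $d$ of the images span the others. This has probability at most
\[
2\binom{K_1}{d}p^{-(j-d)(K_1-d)}\le2^np^{-jr/20}.
\]
Otherwise $\dim T\C_1>j/10$, and $\C_2$ contains $T\C_1$ with probability at most $p^{-jr_2/10}\le p^{-jr/50}$. So (b) fails with probability at most
\[
2^{2n+1}\sum_{j\ge1}\left((3h)^np^{-r/50}\right)^j,
\]
which is less than $1/2$ for large $c_3$.
\end{proof}

\begin{theorem}\label{thm: approx}
There is a constant $C\ge1$ with the following property. Let $3\le K\le n-3$, $\rho=\min\{K,n-K\}/n$ and $0<\eps<1$. Let $\Lambda\subset\R^n$ be an $H$-balanced lattice of determinant $1$. If $p$ is any prime with
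\[
p^\rho\ge(nH/\eps)^C,
\]
then $\widehat L(\C)=g\Lambda$ for some $[n,K]_p$ code $\C$ and some matrix $g$ with $\|g-I\|\le\eps$.
\end{theorem}
\begin{proof}
Put $r=n-K$. We may assume $r\le K$. Indeed, the other case follows by applying this one to $\Lambda^*$, with $\eps/2$ in place of $\eps$, and taking duals; only $C$ is affected.

Let $N=100nH/\eps$ and $h=n^3N$. Take $\C_1,\C_2$ from Lemma \ref{lem: codes}, and write $L_i=L(\C_i)$. By (\ref{eqn: split}), $\tau=p^{r_1/n_1-r/n}$ is at least $p^{\rho/6}$, which is at least $N^{c_2}$ for large $C$. Also $\tau^{-n_1/n_2}=p^{r_2/n_2-r/n}$. Theorem \ref{thm: extension}, with $\Lambda_i=\widehat L(\C_i)$, gives
\begin{equation}\label{eqn: glued}
p^{r/n}\Lambda=g_0\,u^+(A)(L_1\oplus L_2),\qquad\|g_0-I\|\le1/N .
\end{equation}

In the space of real $n_1\times n_2$ matrices, with the Frobenius norm, consider the lattice
\[
\mathcal G=\Z^{n_1\times n_2}+\operatorname{Hom}(L_2,L_1).
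\]
Under the pairing $\operatorname{tr}(TA)$, its dual consists of the integer matrices $T$ with $TL_1\subseteq L_2$. Thus $\lambda_1(\mathcal G^*)>h$, by Lemma \ref{lem: codes}(b). By Lemma \ref{lem: standard}(b),(c), the covering radius of $\mathcal G$ is at most $n^3/h=1/N$. We can therefore write $A=E+Z+A'$, where $\|E\|\le1/N$, $Z$ is integral, and $A'L_2\subseteq L_1$.

The matrix $u^+(A')$ preserves $L_1\oplus L_2$. Moreover $u^+(Z)(L_1\oplus L_2)=L(\C)$, where
\[
\C=\{(x+Zy,\ y)\mid x\in\C_1,\ y\in\C_2\}
\]
has dimension $K_1+K_2=K$. Now (\ref{eqn: glued}) reads $\Lambda=g_0u^+(E)\widehat L(\C)$. The inverse of $g_0u^+(E)$ is within $4/N\le\eps$ of $I$.
\end{proof}

\subsection{Bounds for Linear Codes Over $\Z_q$, $q=p^t$}

Applying Theorem \ref{thm: approx} to a densest packing gives the main result.

\begin{theorem}\label{thm: main}
There is a constant $c>0$ with the following property. Let $3\le K\le n-3$, $\rho=\min\{K,n-K\}/n$ and $t\ge1$. If $p$ is prime and $\eta=n^3p^{-c\rho}<1$, then
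\[
(1-\eta)\,\gamma_n\,p^{t-K/n}\ \le\ \Phi(n,K,p^t)\ \le\ \gamma_n\,p^{t-K/n}.
\]
\end{theorem}
\begin{proof}
Take $c=1/C$. Then $p^{K/n}>n^3>\gamma_n$, so the upper bound is Lemma \ref{lem: upper}.

Let $\Lambda$ be a lattice of determinant $1$ attaining $\gamma_n$. Clearly $\lambda_1\ge1/\sqrt n$. We bound $\lambda_n$ by an argument going back to Rogers \cite{Rog}. If $v\in\Lambda\setminus2\Lambda$, then the lattice $\Lambda\cup(v/2+\Lambda)$ has determinant $1/2$, so it has a nonzero vector of $\ell_1$ norm less than $\gamma_n$. This vector lies in $v/2+\Lambda$. Hence each class of $\Lambda/2\Lambda$ has a representative of length less than $2\gamma_n$. Representatives of a basis of $\Lambda/2\Lambda$ are independent, so $\Lambda$ is $2n$-balanced.

Put $H=2n$ and $\eps=\eta/\sqrt n$. Then $nH/\eps\le n^3/\eta=p^{c\rho}$, and Theorem \ref{thm: approx} gives an $[n,K]_p$ code with $\widehat L(\C)=g\Lambda$. For every $v$ we have
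\[
\|gv-v\|_1\le\sqrt n\,\eps|v|\le\eta\|v\|_1 .
\]
Every nonzero vector of $L(\C)$ therefore has $\ell_1$ norm at least $(1-\eta)\gamma_np^{1-K/n}$, and $d_L(\C)$ is at least as large. Lemma \ref{lem: socle} completes the proof.
\end{proof}

For large primes this settles the question of strict monotonicity raised in \cite{Ald}.

\begin{corollary}\label{cor: strict}
There is a constant $C'$ such that, if $3\le K\le n-4$ and $p^\rho\ge n^{C'}$, then
\[
\Phi(n,K+1,p^t)<\Phi(n,K,p^t)<\Phi(n+1,K,p^t).
\]
\end{corollary}
\begin{proof}
The values of $\rho$ for $(n,K+1)$ and $(n+1,K)$ are at least half the value for $(n,K)$. For large $C'$, Theorem \ref{thm: main} thus applies to all three pairs with $\eta\le n^{-2}$. The main terms in the first inequality have ratio $p^{1/n}$. Adjoining the summand $\gamma_n\Z$ to an extremal lattice shows that $\gamma_{n+1}\ge\gamma_n^{n/(n+1)}$. The main terms in the second inequality therefore have ratio at least $(p^{K/n}/\gamma_n)^{1/(n+1)}$. Both ratios are at least $n^{1/(n+1)}>(1-n^{-2})^{-1}$.
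\end{proof}

\begin{rem}
The argument is not particular to the $\ell_1$ norm. With the Euclidean norm and $\eps=n^{-2}$, it shows the following. If $3\le K\le n-3$ and $p^\rho$ exceeds a fixed power of $n$, then Construction~A applied to some $[n,K]_p$ code gives a sphere packing with at least $1-1/n$ times the optimal lattice density.
\end{rem}

\section{Some Contextual Comparisons}

\subsection*{Bounds at a Fixed Rate}

Fix $0<R<1$ and $a>3/(c\min\{R,1-R\})$. For each large $n$, choose a rank $K$ and a prime $p\ge n^a$, with $K/n\to R$. Table \ref{tab: compare} lists the resulting estimates, each up to a factor $1+o(1)$. The last row follows from Theorem \ref{thm: main} and Stirling's formula.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Bound} & \textbf{Direction} & \textbf{Estimate of} $\Phi(n,K,p^t)/(np^t)$\\
\hline
Wyner and Graham \cite{WG} & upper & $1/4$\\
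Byrne and Weger \cite{ByW}, Theorem \ref{thm: Alderson} & upper & $(1-R)/4$\\
Sphere packing & upper & $p^{-K/n}/e$\\
Gilbert--Varshamov & lower & $p^{-K/n}/(2e)$\\
Theorem \ref{thm: main} & both & $\delta_n^{1/n}\,p^{-K/n}/e$\\
\hline
\end{tabular}
\caption{Asymptotic bounds at rate $R$, for $p\ge n^a$.}
\label{tab: compare}
\end{table}

Rush \cite{Rush93} conjectured that the Minkowski--Hlawka bound for the cross-polytope has no exponential improvement (see also \cite{Kov}). The last two rows of the table turn this into a statement about codes.

\begin{corollary}
Along any sequence of parameters as above, $\Phi(n,K,p^t)$ is asymptotic to the Gilbert--Varshamov value $\frac n{2e}p^{t-K/n}$ if and only if $\delta_n=2^{-n+o(n)}$. In particular, the answer is the same for all rates and all such choices of primes.
\end{corollary}

\subsection*{The Size of the Prime}

For a given lattice, the usual argument from the spectral gap of Hecke operators \cite{COU} weighs a saving of $p^{O(n)}$ against a neighborhood of measure $n^{-\Omega(n^2)}$. It therefore needs $p\ge n^{\Omega(n)}$, whereas Theorem \ref{thm: approx} needs only a power of $n$ at fixed rate. The next lemma shows that a power of $n$ cannot be avoided there.

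\begin{lemma}\label{lem: necessary}
Let $3\le K\le n-3$. If the conclusion of Theorem \ref{thm: approx} holds with $\eps=1/2$ for every $4n$-balanced lattice of determinant $1$, then $p^\rho\ge\sqrt n/11$.
\end{lemma}
\begin{proof}
Measure a subset of $SL_n(\R)$ by the Lebesgue volume of the cone joining it to the zero matrix. The space of lattices of determinant $1$ then has measure $\zeta(2)\cdots\zeta(n)/n\ge1/n$, and the average number of nonzero lattice points in a ball equals the volume of the ball \cite{Sie}. Apply the latter fact to a ball of radius $1/4$, for a lattice and for its dual. It shows that the $4n$-balanced lattices have measure at least $1/(2n)$.

Each of them is $g^{-1}\widehat L(\C)$ for some code $\C$ and some $g\in SL_n(\R)$ with $\|g^{-1}\|\le2$. The cone over these matrices $g^{-1}$ lies in a ball of radius $2\sqrt n$ in $\R^{n^2}$, of volume at most $(9/\sqrt n)^{n^2}$. There are at most $4p^{K(n-K)}$ codes. Hence
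\[
4p^{K(n-K)}(9/\sqrt n)^{n^2}\ge\frac1{2n},
\]
and the result follows from $K(n-K)\le\rho n^2$ and $n\ge6$.
\end{proof}

\section{Conclusion and Questions}

For $3\le K\le n-3$ and $p^\rho$ beyond a fixed power of $n$, the optimal Lee distance is $(n!\,\delta_n)^{1/n}p^{t-K/n}$ up to a relative error that decays as a power of $p^\rho$. In this range, codes of any one rank over any one prime field approximate all balanced lattices.

We have not optimized the exponent $C$, and the value given by the proof is large. Lemma \ref{lem: necessary} limits how far it can be reduced in Theorem \ref{thm: approx}, but that lemma does not apply to Theorem \ref{thm: main}, which needs only one good lattice. Does $\Phi(n,K,p)\sim\gamma_np^{1-K/n}$ hold as soon as $p^\rho\to\infty$?

Our gluing uses two nontrivial codes of different rates, and so leaves out the ranks $1$, $2$, $n-2$ and $n-1$. For these the asymptotic formula holds at fixed length by \cite{COU}, and a version uniform in $n$ remains to be proved. It would also be useful to extend Lemma \ref{lem: codes} to free codes over $\Z_q$ with $q$ composite, since it is the only step in Theorem \ref{thm: approx} that depends on the alphabet being a field.

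\end{document}
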